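# Minimax rates for estimating latent inner products with deep equilibrium kernels and other feature maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep equilibrium kernel (DEKer) is an inner product of features, each obtained by running stochastic gradient descent (SGD) on one example in an exponential family latent variable model. We ask how accurately such an inner product can estimate the inner product of the latent vectors that generated the data. We take unit latent vectors, an unobserved Gaussian basis and $d$ conditionally independent coordinates per example. We allow every feature map that processes one example at a time.

For every family and link, we determine the minimax root mean square error up to absolute constants, as a bias–variance functional of a single observation. In the error function model of Tsuchida & Ong (2023), the error is $(1+o(1))\log\log d/(\log d)^2$. For Poisson data with the log link, it is $\exp(-(\tfrac12+o(1))(\log\log d)^2)$. In both models, an estimator that need not be an inner product has error $O(d^{-1/2})$. With a ReLU link, the error of every feature map exceeds $0.036$. One SGD step on suitably transformed data attains the minimax rate.

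## 1 Introduction

### 1.1 Kernels from latent variable models

Latent variable models give a statistical meaning to features. In exponential family PCA (Collins et al., 2001), an example is a noisy nonlinear observation of $\mathsf WX$, where $X$ is a latent vector and $\mathsf W$ is a basis. When the basis is isotropic and unobserved, latent vectors are determined only up to a common rotation. Their inner products are then the natural quantities to estimate.

Tsuchida & Ong (2023) run SGD on the latent vector of each example, drawing a fresh basis at every step. In a high dimensional limit, inner products of the iterates follow a deterministic recursion (their Theorem 4). Its fixed point is the limiting DEKer, or ℓDEKer. Their Theorem 7 gives a polynomial error bound for one finite dimensional step from that fixed point.

They present the construction as a basis for neural network kernels in statistical estimation, and their worked example (Appendix G.1) draws data from a correctly specified model. They do not claim that the kernel recovers the latent inner product. It is natural to try to make it do so by changing the link, the regulariser, the distribution of the bases or the optimiser. We determine how far all such changes can go.

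### 1.2 Our contribution: the best possible accuracy of an inner product of features

Each of these changes yields a feature computed from one example and from randomness independent of the true basis. We call such a map an *encoder*. Let $\mathcal E_d$ be the smallest worst-case root mean square error with which an inner product of encoded examples estimates $X_1^\top X_2$. Throughout, the latent vectors have unit norm, the basis is Gaussian and the observations are conditionally independent.

Theorem 3 determines $\mathcal E_d$ up to absolute constants, for every observation model and every $d$. Table 1 lists four cases.

| Observation given $a=(\mathsf WX)_k$ | Minimax error $\mathcal E_d$ | Result |
|---|---|---|
| $\mathcal N(a,1)$ | $\Theta(d^{-1/2})$ | Corollary 4 |
| $\mathrm{Poisson}(e^a)$ | $\exp(-(\frac12+o(1))(\log\log d)^2)$ | Theorem 5 |
| $\mathcal N(\operatorname{erf}(a/\sqrt2),1)$ | $(1+o(1))\log\log d/(\log d)^2$ | Theorem 2 |
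| $\mathcal N(\mathrm{ReLU}(a),1)$ | more than $0.036$ for every $d$ | Corollary 4 |

Table 1: The best accuracy available to any encoder.

In the two middle rows, the data determine $X_1^\top X_2$ to accuracy $O(d^{-1/2})$. The slow rates come from requiring the estimate to be an inner product of features.

## 2 Background

### 2.1 Notation

For functions of $a\sim\mathcal N(0,1)$, we write $\|\cdot\|$ and $\|\cdot\|_4$ for the $L^2$ and $L^4$ norms. The orthonormal Hermite polynomials are $e_n=\mathrm{He}_n/\sqrt{n!}$, so $e_1(a)=a$. The norm in feature space is $|\cdot|$. The letter $C$ without subscripts denotes an absolute constant that may change between lines. Appendix A collects the remaining notation.

### 2.2 The DEKer

Let $p(y\mid\eta)$ be an exponential family with sufficient statistic $T$ and log partition function $A$. A nonlinearity $R$ sets $\eta=R(a)$. It induces the activations $\rho=R'$ and $\sigma=(A\circ R)'$. At step size $\lambda^{-1}\sqrt{d/m}$, the SGD update of Tsuchida & Ong (2023) is

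$$\psi^{(t+1)}=\frac{1}{\lambda\sqrt{dm}}\mathsf V^{(t)\top}\Big(T(Y)\odot\rho(\mathsf V^{(t)}\psi^{(t)})-\sigma(\mathsf V^{(t)}\psi^{(t)})\Big).\tag{1}$$

The matrices $\mathsf V^{(t)}\in\mathbb R^{d\times m}$ are independent standard Gaussian matrices, shared by all examples.

Let $C_{ij}$ be the limiting normalised inner products of the vectors $T(Y)$. Suppose both vectors have limiting coordinate average $\mu$. The kernel recursion can then be written as

$$\Psi^{(t+1)}_{ij}=\lambda^{-2}\big((C_{ij}-\mu^2)\kappa_\rho+\kappa_{\mu\rho-\sigma}\big)\big(\Psi^{(t)}_{ii},\Psi^{(t)}_{jj},\Psi^{(t)}_{ij}\big).\tag{2}$$

Here $\kappa_\zeta=\mathbb E[\zeta(\chi)\zeta(\chi')]$ for a centred Gaussian pair with the indicated variances and covariance.

### 2.3 Related work

**Positivity of kernel expansions.** That inner products of features have expansions with nonnegative coefficients is an idea going back to Schoenberg (1942). Daniely et al. (2016) and Joudaki & Hofmann (2024) use it for neural network kernels, and O'Donnell et al. (2014) use it for hashing lower bounds. We borrow it in Lemma 11 and Proposition 6. It controls the mean of an estimator. In the Poisson and error function models the bias alone can be made arbitrarily small, so the variance must be controlled too.

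**Reduction to one coordinate.** The closest predecessor of our reduction is the tensorisation of maximal correlation (Witsenhausen, 1975). Drach et al. (2026) study a version with cardinality constraints. These results bound correlations of normalised features. Our features may have arbitrary norm, and we extract a variance constraint from the estimation error using the projections of Hoeffding (1948).

**Estimating inner products.** Li & Li (2019) analyse the bias of inner products of coordinatewise quantised projections. Lower bounds are known for quantised vectors (Ordentlich & Polyanskiy, 2024; Balasubramanian et al., 2026) and for random geometric graphs (Mao & Zhang, 2024). Those bounds rest on limited information. We know of no earlier minimax rate for the problem studied here.

**Polynomial approximation.** Estimating a nonsmooth function through an unbiased estimate of a polynomial approximation is an established method (Lepski et al., 1999; Cai & Low, 2011; Wu & Yang, 2016). We use it to evaluate our functional in the examples.

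## 3 Main results

### 3.1 Setting

We read the latent variable model generatively. The data are observed, and the latent vectors and basis are not.

**Assumption 1.** The vectors $X_1,X_2\in\mathbb R^l$ have unit norm, with $l\ge2$. The matrix $\mathsf W\in\mathbb R^{d\times l}$ has independent $\mathcal N(0,1)$ entries. Put $\mathbf a=\mathsf WX_1$ and $\mathbf a'=\mathsf WX_2$. Given $\mathsf W$, the $2d$ observations $Y_k\sim p(\cdot\mid R(a_k))$ and $Y'_k\sim p(\cdot\mid R(a'_k))$ are independent.

In particular, the two examples do not share observation noise. This follows the graphical model in Appendix H.1 of Tsuchida & Ong (2023). The law of $(Y,Y')$ depends on the latent vectors only through $r=X_1^\top X_2$.

**Definition 1.** *An encoder is a measurable map $F(y,\omega)$ into a separable real Hilbert space. The seed $\omega$ takes values in a standard Borel space and is independent of $(\mathsf W,Y,Y')$. With $K=\langle F(Y,\omega),F(Y',\omega)\rangle$, define*

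$$\mathcal E(F)=\sup_{r\in[-1,1]}\big(\mathbb E_r(K-r)^2\big)^{1/2},\qquad\mathcal E_d=\inf_F\mathcal E(F).$$

An encoder may know the model and use unlimited computation. Every finite run of equation 1, started from a function of the data and the seed, is an encoder whose seed contains the bases $\mathsf V^{(t)}$.

Our upper bounds use a special case. Apply a scalar statistic $S$ to each coordinate. Then take one step of equation 1 from zero, with the Gaussian family, the identity link and $\lambda=1$. This gives the *one-step encoder*

$$F_S(y,\mathsf V)=\mathsf V^\top S(y)/\sqrt{dm},\qquad\text{for any }m\ge d.\tag{3}$$

### 3.2 Error function example

We begin with the model in Appendix G.1 of Tsuchida & Ong (2023).

**Theorem 2.** *Suppose Assumption 1 holds with observations $\mathcal N(\operatorname{erf}(a/\sqrt2),1)$. Then, as $d\to\infty$,*

$$\mathcal E_d=(1+o(1))\frac{\log\log d}{(\log d)^2}.$$

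*One-step encoders attain this rate, including the constant.*

Thus error $\varepsilon$ requires $\log d\ge(1-o(1))\sqrt{\log(1/\varepsilon)/(2\varepsilon)}$.

### 3.3 General case

Consider one scalar observation $y$, generated from $a\sim\mathcal N(0,1)$. For a statistic with $\mathbb ES(y)^2<\infty$, write

$$\overline S(a)=\mathbb E[S(y)\mid a],\qquad v_S(a)=\operatorname{Var}(S(y)\mid a).$$

Define

$$J_d(S)=\|\overline S-e_1\|^2+\frac{1+\|v_S\|}{\sqrt d},\qquad J_d=\inf_SJ_d(S).\tag{4}$$

The first term is the mean squared bias of $S$ as an estimator of $a$. The second charges for its variance.

**Theorem 3.** *Suppose Assumption 1 holds. For every family, every $R$ and every $d\ge1$,*

$$J_d/20\le\mathcal E_d\le85J_d.$$

*A one-step encoder achieves the upper bound.*

The proof applies to any conditional law of $y$ given $a$. It shows that iterating, or combining coordinates nonlinearly, gains at most an absolute constant over a well-chosen coordinatewise transformation.

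**Corollary 4.** *Suppose Assumption 1 holds, and let $\Delta=\inf_S\|\overline S-e_1\|^2$.*

**(4A)** *We have $\mathcal E_d\ge\max\{\Delta/5,\,d^{-1/2}/20\}$. Moreover, $\mathcal E_d\to0$ if and only if $\Delta=0$.*

**(4B)** *We have $\mathcal E_d=O(d^{-1/2})$ if and only if some $S$ satisfies $\overline S=e_1$ and $\|v_S\|<\infty$.*

**(4C)** *If $R=\mathrm{ReLU}$, then $\mathcal E_d\ge(\pi-2)/(10\pi)>0.036$ for every $d$.*

### 3.4 Count data

Slow rates also occur with a canonical link, for which the negative log likelihood is convex.

**Theorem 5.** *Suppose Assumption 1 holds with observations $\mathrm{Poisson}(e^a)$. Then, as $d\to\infty$,*

$$\mathcal E_d=\exp\big(-(\tfrac12+o(1))(\log\log d)^2\big).$$

This lower bound covers every procedure that normalises or transforms each count vector separately before taking inner products.

### 3.5 What do the iterations contribute?

Fix the statistic $T$, and suppose $\overline T$ is not constant. The normalised data kernel is

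$$\widetilde c(r)=\operatorname{Cov}_r\big(T(Y_1),T(Y'_1)\big)/\operatorname{Var}\overline T(a).$$

**Proposition 6.** *Suppose Assumption 1 holds and $\mathbb ET^2<\infty$. Run equation 2 from a common, data-independent initial guess, with any $\lambda,\rho,\sigma$ for which it is finite. Let $\Psi_{12}(r)$ be an iterate or a finite pointwise limit of iterates. For all real $\alpha,\beta$,*

$$\sup_{r\in[0,1]}|\alpha\Psi_{12}(r)+\beta-r|\ge\tfrac12\max_{r\in[0,1]}\big(r-\widetilde c(r)\big).$$

*The right side is positive unless $\overline T$ is affine, and a shift of $\widetilde c$ attains it.*

So, even after rescaling, the ℓDEKer is no more accurate than the data kernel it is built from. For $T(y)=y$, the bound exceeds $0.009$ in the error function model and $0.061$ in the Poisson model.

### 3.6 What restores the parametric rate?

**Proposition 7.** *Consider the model of Theorem 2 or Theorem 5.*

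**(7A)** *A function of $Y^\top Y'/d$ estimates $r$ with worst-case root mean square error $O(d^{-1/2})$.*

*Now let the encoder also see reference examples, with fixed unit latent vectors, the same basis and independent noise.*

**(7B)** *If the reference latent vectors span at most $l-2$ dimensions, the worst-case error is still at least $\mathcal E_d$.*

**(7C)** *Suppose there are $l$ references whose matrix of latent vectors has smallest singular value at least a known $s>0$. Then error $O_{l,s}(d^{-1/2})$ is attainable without knowing those vectors.*

## 4 Conclusion

Under Assumption 1, the accuracy with which any variant of the DEKer can recover latent inner products is decided by one scalar observation. The best statistic generally depends on $d$ and differs from the sufficient statistic. In two standard models, even this choice gives no polynomial rate.

Our bounds concern mean square recovery of latent geometry. They do not limit supervised prediction, which pools examples. We have not resolved the case of references spanning exactly $l-1$ dimensions.

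## A Table of notations

| Symbol | Description |
|---|---|
| $r$ | Latent inner product $X_1^\top X_2$ |
| $\mathbf a,\mathbf a'$ | Standard Gaussian vectors with coordinatewise correlation $r$ |
| $F,\ K$ | Encoder, and inner product of the two encoded examples |
| $\mathcal E(F),\ \mathcal E_d$ | Worst-case and minimax errors, as in Definition 1 |
| $\overline S,\ v_S$ | Conditional mean and variance of a scalar statistic |
| $J_d$ | Single-observation functional, as in equation 4 |
| $w_n$ | Coefficient of $r^n$ in $\mathbb E_rK$ |

## B Tools from orthogonal polynomials

**Lemma 8** (Mehler's formula)**.** *Let $G(\mathbf a)$ be square integrable and Hilbert space valued. With $e_{\mathbf n}(\mathbf a)=\prod_ke_{n_k}(a_k)$,*

$$\mathbb E_r\langle G(\mathbf a),G(\mathbf a')\rangle=\sum_{\mathbf n}r^{n_1+\dots+n_d}\,\big|\mathbb E[e_{\mathbf n}(\mathbf a)G(\mathbf a)]\big|^2.$$

**Lemma 9** (Classical facts; see Szegő, 1975, and Abramowitz & Stegun, 1964)**.**

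**(9A)** *Markov's inequality: a polynomial $q$ of degree at most $n$ satisfies $\max_I|q'|\le2n^2\max_I|q|/|I|$ on any compact interval $I$.*

**(9B)** *The Legendre polynomials satisfy $((1-u^2)P_k')'=-k(k+1)P_k$, $P_k(1)=1$ and $\frac12\int_{-1}^1P_k^2=1/(2k+1)$. For $k\ge1$ and $|u|<1$,*

$$|P_k(u)|\le\min\{1,\ k^{-1/2}(1-u^2)^{-1/4}\}.$$

*By the three-term recurrence, the absolute values of the coefficients of $P_k$ sum to at most $3^k$.*

**(9C)** *For $Z\sim\mathcal N(0,1)$, we have $\mathbb E\,\mathrm{He}_j(u+Z)=u^j$ and $\mathrm{He}_j(y)=\mathbb E(y+iZ)^j$. Also, $e^{uy-u^2/2}=\sum_ju^j\mathrm{He}_j(y)/j!$.*

**(9D)** *The Laguerre polynomials $L_j(x)=\sum_y\binom jy(-x)^y/y!$ satisfy $|L_j(x)|\le e^{x/2}$ for $x\ge0$. For $|z|<1$,*

$$\sum_jz^jL_j(x)=(1-z)^{-1}e^{-xz/(1-z)}.$$

**(9E)** *For $x>0$, let $E_1(x)=\int_1^\infty e^{-tx}\,dt/t$, and let $\gamma$ be Euler's constant. Then*

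$$E_1(x)\le e^{-x}\log(1+1/x),\qquad\int_0^1\frac{1-e^{-tx}}t\,dt=\log x+\gamma+E_1(x).$$

## C Analysis

The proof of Theorem 3 has five parts. We first reduce to bounded deterministic encoders (Lemma 10). Positivity then forces an accurate encoder to have a nearly linear conditional mean (Lemma 11). The main step extracts from it one scalar statistic with small bias and controlled variance (Lemma 12). For the converse, we bound the error of a one-step encoder (Lemma 13) and remove an extra moment requirement by clipping (Lemma 14).

**Lemma 10.** *The infimum defining $\mathcal E_d$ is unchanged if it is restricted to bounded encoders without a seed.*

*Proof.* Replace $F$ by $F\mathbf 1\{|F|\le M\}$. Whenever this changes $K$, the new value is zero and has error at most one. So $\mathcal E(F)$ increases by at most $(2\mathbb P(|F|>M))^{1/2}$. This quantity does not depend on $r$ and vanishes as $M\to\infty$.

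Now regard $y\mapsto F(y,\cdot)$ as a bounded map into the Hilbert space of square integrable functions of $\omega$. Its kernel is $\mathbb E[K\mid Y,Y']$, whose error is no larger by Jensen's inequality. □

For the next two lemmas, fix such an encoder and write $\varepsilon=\mathcal E(F)$. Apply Lemma 8 to $G(\mathbf a)=\mathbb E[F(Y)\mid\mathbf a]$. By conditional independence,

$$b(r):=\mathbb E_rK=\sum_{n\ge0}w_nr^n,\qquad w_n=\sum_{n_1+\dots+n_d=n}\big|\mathbb E[e_{\mathbf n}(\mathbf a)F(Y)]\big|^2.\tag{5}$$

In particular, $w_1=\sum_k|\theta_k|^2$, where $\theta_k=\mathbb E[a_kF(Y)]$.

**Lemma 11.** *The coefficients in equation 5 satisfy the following.*

**(11A)** $\sum_{n\ge2}w_n\le5\varepsilon$ *and* $w_1\ge1-5\varepsilon$.

**(11B)** $\sum_{n\ge2}w_n(r-r^n)\le2\varepsilon$ *for* $r\in[0,1]$.

**(11C)** $w_1\le\sqrt d\,\varepsilon$.

*Proof.* We have $|b(r)-r|\le\varepsilon$. The even coefficients therefore sum to $(b(1)+b(-1))/2\le\varepsilon$. The odd part $b_o$ also satisfies $|b_o(r)-r|\le\varepsilon$, so

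$$\tfrac38\sum_{n\ge3,\ n\text{ odd}}w_n\le\tfrac12b_o(1)-b_o(\tfrac12)\le\tfrac32\varepsilon.$$

Together with $b_o(1)\ge1-\varepsilon$, these bounds give (11A).

The sum in (11B) equals $rb(1)+(1-r)b(0)-b(r)$, which is at most $2\varepsilon$.

At $r=0$, the pairs $(\mathbf a,Y)$ and $(\mathbf a',Y')$ are independent. The variables $a_ka'_k$ are orthonormal, and $\mathbb E_0[Ka_ka'_k]=|\theta_k|^2$. Bessel's inequality gives $\varepsilon^2\ge\sum_k|\theta_k|^4\ge w_1^2/d$. □

**Lemma 12.** *If $w_1>0$, there is a bounded statistic $S$ with $\overline S=e_1+\sum_{n\ge2}h_ne_n$ such that*

$$h_n^2\le w_n/w_1\quad(n\ge2),\qquad\|v_S\|\le\sqrt d\,\varepsilon/w_1.$$

*Proof.* Let $f_k(y)$ be the average of $F$ over all coordinates other than the $k$th, which is set to $y$. Define

$$S(y)=\frac1{w_1}\sum_{k=1}^d\langle\theta_k,\ f_k(y)-\mathbb EF\rangle.$$

**Bias.** The statistic is centred. The pairs $(a_k,Y_k)$ are independent, so for $n\ge1$ the $n$th Hermite coefficient of $\overline S$ is

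$$w_1^{-1}\sum_k\big\langle\theta_k,\ \mathbb E[e_n(a_k)F(Y)]\big\rangle.$$

For $n=1$ this is one. For $n\ge2$, Cauchy–Schwarz bounds its square by $w_1^{-1}\sum_k|\mathbb E[e_n(a_k)F]|^2\le w_n/w_1$.

**Variance.** Take $r=1$, so that $\mathbf a'=\mathbf a$. Define

$$f_k^{\mathbf a}(y)=\mathbb E[F(Y)\mid\mathbf a,Y_k=y]-G(\mathbf a),\qquad\xi_k=\langle f_k^{\mathbf a}(Y_k),f_k^{\mathbf a}(Y'_k)\rangle.$$

Given $\mathbf a$, the $\xi_k$ are independent. Each has mean zero when averaged over either one of $Y_k,Y'_k$. Moreover,

$$\mathbb E[K\mid\mathbf a,Y_k,Y'_k]=\big\langle G(\mathbf a)+f_k^{\mathbf a}(Y_k),\ G(\mathbf a)+f_k^{\mathbf a}(Y'_k)\big\rangle.$$

The three terms other than $\xi_k$ each involve at most one of $Y_k,Y'_k$. Hence $\mathbb E[(K-1)\xi_k]=\mathbb E\xi_k^2$, and Bessel's inequality gives

$$\sum_k\mathbb E\xi_k^2\le\mathbb E_1(K-1)^2\le\varepsilon^2.\tag{6}$$

Discard indices with $\theta_k=0$. Put $\widehat\theta_k=\theta_k/|\theta_k|$ and $S_k=\langle\widehat\theta_k,f_k\rangle$. The quantity $\mathbb E[\xi_k^2\mid\mathbf a]$ is the squared Hilbert–Schmidt norm of the conditional covariance of $f_k^{\mathbf a}(Y_k)$. Therefore

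$$\mathbb E[\xi_k^2\mid\mathbf a]\ge q_k(\mathbf a)^2,\qquad q_k(\mathbf a):=\mathbb E\big[\langle\widehat\theta_k,f_k^{\mathbf a}(Y_k)\rangle^2\mid\mathbf a\big].$$

Averaging $\langle\widehat\theta_k,f_k^{\mathbf a}(y)\rangle$ over $(a_j)_{j\ne k}$ gives $S_k(y)-\overline{S_k}(a_k)$. The conditional law of $Y_k$ depends only on $a_k$, so Jensen's inequality gives $v_{S_k}(a_k)\le\mathbb E[q_k\mid a_k]$. A second application gives

$$\|v_{S_k}\|^2\le\mathbb Eq_k^2\le\mathbb E\xi_k^2.$$

Finally, $S$ differs from $w_1^{-1}\sum_k|\theta_k|S_k$ by a constant. Cauchy–Schwarz gives $v_S\le w_1^{-1}\sum_kv_{S_k}$ pointwise. By equation 6,

$$\|v_S\|\le\frac{\sqrt d}{w_1}\Big(\sum_k\|v_{S_k}\|^2\Big)^{1/2}\le\frac{\sqrt d\,\varepsilon}{w_1}.\qquad\square$$

We now turn to the upper bound.

**Lemma 13.** *If $\overline S=\sum_ng_ne_n$, the encoder in equation 3 satisfies*

$$\mathcal E(F_S)^2\le\sup_{|r|\le1}\Big(\sum_ng_n^2r^n-r\Big)^2+\frac3d\big\|\overline{S^2}\big\|^2.$$

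*Proof.* Put $z=S(Y)/\sqrt d$ and $z'=S(Y')/\sqrt d$. Given the data, $K$ has mean $z^\top z'$ and variance at most $2|z|^2|z'|^2/m$.

Conditional independence and Cauchy–Schwarz give

$$\mathbb E[S(Y_j)^2S(Y'_k)^2]\le\big\|\overline{S^2}\big\|^2\qquad\text{for all }j,k.$$

Thus $\mathbb E|z|^2|z'|^2\le\|\overline{S^2}\|^2$. Since $z^\top z'$ averages $d$ independent terms, its variance is at most $\|\overline{S^2}\|^2/d$. Its mean is $\sum_ng_n^2r^n$ by Lemma 8. Now use $m\ge d$. □

**Lemma 14.** *For every $S$ there is a statistic $S^*$ with $\mathcal E(F_{S^*})\le84.5\,J_d(S)$.*

*Proof.* Write $J=J_d(S)$. If $J>1/36$, take $S^*=0$, whose error is one. Otherwise let $U$ be $S$ clipped to $[-\tau,\tau]$, where $\tau=\sqrt{dJ}$.

We have $|S|\le|\overline S-a|+|a|+|S-\overline S|$ and $(x-\tau/2)_+\le x^2/(2\tau)$. Hence

$$|U-S|\le|\overline S-a|+\frac{a^2+(S-\overline S)^2}{2\tau}.$$

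Put $h=\overline U-e_1$. Since $1+\|v_S\|\le\sqrt dJ$,

$$\|h\|\le2\|\overline S-e_1\|+\frac{\sqrt3+\|v_S\|}{2\tau}\le3\sqrt J.$$

Clipping is 1-Lipschitz, so $v_U\le v_S$. Also $|\overline U|\le|a|+\min\{\tau,|h|\}$, so

$$\|\overline U\|_4\le3^{1/4}+(\tau^2\|h\|^2)^{1/4}\le3^{1/4}+(9dJ^2)^{1/4}.$$

Using $\sqrt dJ\ge1$, we obtain $\|\overline{U^2}\|\le\|v_S\|+\|\overline U\|_4^2\le11\sqrt dJ$.

The coefficient $\alpha$ of $e_1$ in $\overline U$ is at least $1-3\sqrt J\ge1/2$. Set $S^*=U/\alpha$. Its conditional mean has first Hermite coefficient one, and the squares of the other coefficients sum to at most $36J$. Also $\|\overline{(S^*)^2}\|\le44\sqrt dJ$. Lemma 13 bounds the error by $(36^2+3\cdot44^2)^{1/2}J<84.5J$. □

These lemmas combine to give the general result.

**Theorem 3** (restated)**.** *Under Assumption 1, $J_d/20\le\mathcal E_d\le85J_d$, and a one-step encoder achieves the upper bound.*

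*Proof.* For the upper bound, apply Lemma 14 to a near minimiser of $J_d(S)$.

For the lower bound, take an encoder as in Lemma 10, with error $\varepsilon$. If $\varepsilon>1/10$, then $J_d\le J_d(0)\le2\le20\varepsilon$. Otherwise $w_1\ge1/2$ by (11A). The statistic of Lemma 12 then has $\|\overline S-e_1\|^2\le10\varepsilon$ and $\|v_S\|/\sqrt d\le2\varepsilon$. By (11C), $d^{-1/2}\le2\varepsilon$. Hence $J_d\le14\varepsilon$. □

*Proof of Corollary 4.* For (4A), take an encoder as in Lemma 10. If $\varepsilon\ge1/5$, then $\Delta\le1\le5\varepsilon$. Otherwise Lemmas 11 and 12 give $\overline S=e_1+h$, with $h\perp e_1$ and $\|h\|^2\le5\varepsilon/(1-5\varepsilon)$. Rescaling $S$ by $(1+\|h\|^2)^{-1}$ shows that

$$\Delta\le\frac{\|h\|^2}{1+\|h\|^2}\le5\varepsilon.$$

Bounded statistics are dense in $L^2$, so $J_d\to\Delta$. Also $J_d\ge d^{-1/2}$. Theorem 3 gives the rest of (4A).

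For (4B), sufficiency follows from Theorem 3. Conversely, the stated rate gives statistics with $\overline S\to e_1$ and $\|v_S\|\le M$ for a fixed $M$. They are bounded in $L^2$, because $\mathbb ES^2\le\|\overline S\|^2+\|v_S\|$. The set $\{S:\|v_S\|\le M\}$ is convex, and closed by Fatou's lemma, so it is weakly closed. Any weak limit point has both required properties.

For (4C), $\overline S$ is constant on $a<0$. Thus $\Delta\ge\frac12\operatorname{Var}(a\mid a<0)=\frac12(1-2/\pi)$. □

## D Examples

### D.1 Error function example

Here $y=u+Z$, where $Z\sim\mathcal N(0,1)$ and $u=\operatorname{erf}(a/\sqrt2)$ is uniform on $(-1,1)$. Let $\Pi_n$ be the orthogonal projection onto polynomials in $u$ of degree at most $n$. Put $\delta_n=\|e_1-\Pi_ne_1\|^2$.

We first compute $\delta_n$. We then show that the conditional mean of a statistic of moderate size is nearly a polynomial in $u$.

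**Lemma 15.** *As $n\to\infty$, $\delta_n\sim1/(2n^2\log n)$.*

*Proof.* Let $\Phi$ and $\varphi$ be the standard Gaussian distribution and density functions, and let $M(a)=\Phi(-a)/\varphi(a)$. Regard $a$ as a function of $u=2\Phi(a)-1$, and define

$$D(u)=(1-u^2)\frac{da}{du}=2\Phi(a)M(a).$$

This function is even and vanishes at $\pm1$.

For $a>0$, the Mills ratio bounds $a/(1+a^2)<M(a)<1/a$ give $|M'(a)|=|aM(a)-1|\le1/(1+a^2)$. Put $x=1-u=2\Phi(-a)$. Then $da/du=M(a)/x$, and $a^2\sim2\log(1/x)$ as $x\to0$. Consequently, for $0<x\le1$,

$$|D'(1-x)|\le\frac{C}{x(1+\log(1/x))^{3/2}},\qquad D(1-k^{-2})\sim(\log k)^{-1/2}.\tag{7}$$

The even Legendre coefficients of $a$ vanish. For odd $k$, the differential equation in (9B) and two integrations by parts give

$$k(k+1)\,\mathbb E[aP_k(u)]=-\int_0^1D'(u)P_k(u)\,du.$$

On $x\le k^{-2}$, Markov's inequality gives $|P_k-1|\le k^2x$. By equation 7, this region contributes $D(1-k^{-2})+O((\log k)^{-3/2})$.

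By (9B), the remaining region contributes at most

$$Ck^{-1/2}\int_{k^{-2}}^1x^{-5/4}(1+\log(1/x))^{-3/2}\,dx=O((\log k)^{-3/2})$$

in absolute value, as is seen by splitting the integral at $x=1/k$.

Hence $\mathbb E[aP_k]\sim k^{-2}(\log k)^{-1/2}$ along odd $k$, and

$$\delta_n=\sum_{k>n}(2k+1)(\mathbb E[aP_k])^2\sim\sum_{k>n,\ k\text{ odd}}\frac2{k^3\log k}\sim\frac1{2n^2\log n}.\qquad\square$$

**Lemma 16.** *Every statistic satisfies $\|(I-\Pi_n)\overline S\|^2\le C\,\mathbb ES(y)^2/n!$.*

*Proof.* Since $u$ is symmetric and $|u|\le1$, the density of $y$ is

$$\varphi(y)\,\mathbb E[e^{-u^2/2}\cosh(uy)]\ge e^{-1/2}\varphi(y).$$

Thus $\mathbb ES(Z)^2\le e^{1/2}\mathbb ES(y)^2$. By (9C),

$$\overline S=\mathbb E_Z[S(Z)e^{uZ-u^2/2}]=\sum_j\frac{\mathbb E[S(Z)e_j(Z)]}{\sqrt{j!}}u^j.$$

On $[-1,1]$, the terms with $j>n$ have total absolute value at most $C(\mathbb ES(Z)^2/n!)^{1/2}$. □

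*Proof of Theorem 2.* Write $\varepsilon_d=\log\log d/(\log d)^2$. For fixed $c>0$, let $n=\lfloor c\log d/\log\log d\rfloor$. Stirling's formula and Lemma 15 give

$$n!=d^{c+o(1)},\qquad(Cn)^n=d^{c+o(1)},\qquad\delta_n\sim\frac{\varepsilon_d}{2c^2}.\tag{8}$$

**Upper bound.** Take $c<1/2$. Write $\Pi_ne_1=\sum_{j\le n}p_ju^j$, and put $s=\delta_n/(1-\delta_n)$. Define

$$S(y)=\frac{\sum_{j\le n}p_j\mathrm{He}_j(y)}{(1-\delta_n)\sqrt{1+s/2}}.$$

Both the squared norm of $\Pi_ne_1$ and its inner product with $e_1$ equal $1-\delta_n$. So (9C) gives $\overline S=(e_1+h)/\sqrt{1+s/2}$, where $h$ is odd, $h\perp e_1$ and $\|h\|^2=s$.

Let $h_j$ be the Hermite coefficients of $h$. The bias in Lemma 13 is the odd function

$$\frac{\sum_{j\ge3}h_j^2r^j-sr/2}{1+s/2}.$$

For $r\in[0,1]$, the sum lies in $[0,sr]$. The bias is therefore at most $s/2$ in absolute value.

Since $\|\Pi_ne_1\|\le1$, (9B) gives $\sum_j|p_j|\le C^n$. By (9C) and Gaussian moment bounds, $(\mathbb E\,\mathrm{He}_j(y)^4)^{1/4}\le(Cn)^{n/2}$ for $j\le n$. Hence $\|\overline{S^2}\|\le(\mathbb ES^4)^{1/2}\le(Cn)^n$. Lemma 13 and equation 8 now give

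$$\mathcal E(F_S)\le s/2+d^{c-1/2+o(1)}=(1+o(1))\frac{\varepsilon_d}{4c^2}.$$

Letting $c\uparrow1/2$ proves the upper bound.

**Lower bound.** Take $c>1/2$. By Lemma 10, choose bounded deterministic encoders with error $\varepsilon\le(1+1/d)\mathcal E_d$. The upper bound gives $\varepsilon=O(\varepsilon_d)$.

Lemmas 11 and 12 give $w_1\ge1-o(1)$ and a statistic with $\overline S=e_1+h$, where $\|h\|^2=O(\varepsilon_d)$. For large $d$,

$$\mathbb ES^2\le1+\|h\|^2+\|v_S\|\le\sqrt d.$$

By Lemma 16, $\|(I-\Pi_n)\overline S\|^2\le d^{1/2-c+o(1)}=o(\varepsilon_d)$.

Fix $N\ge2$. Split $h=h_{\le N}+h_{>N}$ by Hermite degree in $a$. Polynomials in $u$ are dense in $L^2$, so $I-\Pi_n$ tends to zero in operator norm on the fixed finite dimensional span of $e_2,\dots,e_N$. Thus $\|(I-\Pi_n)h_{\le N}\|=o(\sqrt{\varepsilon_d})$.

Applying $I-\Pi_n$ to $e_1=\overline S-h_{\le N}-h_{>N}$ gives

$$\|h_{>N}\|\ge\sqrt{\delta_n}-o(\sqrt{\varepsilon_d}).$$

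For fixed $r\in(0,1)$, (11B) and Lemma 12 imply

$$2\varepsilon\ge w_1(r-r^N)\|h_{>N}\|^2\ge(1-o(1))(r-r^N)\frac{\varepsilon_d}{2c^2}.$$

Therefore $\liminf\mathcal E_d/\varepsilon_d\ge(r-r^N)/(4c^2)$. Let $N\to\infty$, then $r\uparrow1$ and $c\downarrow1/2$. □

### D.2 Poisson family, log link

*Proof of Theorem 5.* Put $x=e^a$ and $\Lambda=\log d$. By Theorem 3, it suffices to show that $\log J_d\sim-\frac12(\log\Lambda)^2$.

**Upper bound.** Let $H_y=\int_0^1(1-(1-t)^y)\,dt/t$ be the $y$th harmonic number. For $y\sim\mathrm{Poisson}(x)$, (9D) and (9E) give

$$\mathbb E[H_y\mid x]=\log x+\gamma+E_1(x),\qquad\mathbb E\Big[(-1)^y\binom jy\Bigm|x\Big]=e^{-x}L_j(x).$$

We use the second identity to cancel most of $E_1$. Let $N=\lfloor\Lambda/4\rfloor$, $t_0=N/(\log N)^3$ and $z_0=1-1/t_0$, with $d$ large enough that $t_0>1$. Substituting $t=1/(1-z)$ and integrating the generating function in (9D) gives

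$$E_1(x)-E_1(t_0x)=\int_1^{t_0}e^{-tx}\frac{dt}t=\sum_{j\ge0}\frac{z_0^{j+1}}{j+1}e^{-x}L_j(x).$$

Define

$$S(y)=H_y-\gamma-\sum_{j<N}\frac{z_0^{j+1}}{j+1}(-1)^y\binom jy.$$

Since $|e^{-x}L_j(x)|\le1$,

$$|\overline S-\log x|\le E_1(t_0x)+t_0z_0^N\le E_1(t_0x)+Ne^{-(\log N)^3}.$$

Put $a_0=\log N-6\log\log N$, so that $a_0\sim\log\Lambda$. If $a\ge-a_0$, then $t_0x\ge(\log N)^3$, and (9E) gives $E_1(t_0x)\le e^{-(\log N)^3}$. If $a<-a_0$, it gives $E_1(t_0x)\le1+|a|$. The Gaussian tail bound yields

$$\|\overline S-e_1\|^2\le\exp\big(-(\tfrac12-o(1))(\log\Lambda)^2\big).$$

Finally, $|S(y)|\le y+1+2^N$ and $\mathbb Ey^4<\infty$. Hence $\|v_S\|\le C4^N\le Cd^{0.35}$. The second term of equation 4 is therefore negligible.

**Lower bound.** Take $S$ with $J_d(S)\le2J_d\le4$. Then $\mathbb ES^2\le\|\overline S\|^2+\|v_S\|\le13\sqrt d$.

The density of $x$ is $(2\pi)^{-1/2}x^{-1}e^{-(\log x)^2/2}$. For $x\ge1$ it is at least $(2\pi)^{-1/2}e^{-x}$. On $[j+1,j+2]$, we also have $e^{-x}x^j/j!\ge e^{-j-2}$. Thus $\mathbb P(y=j)\ge(2\pi)^{-1/2}e^{-2j-4}$, which implies $|S(j)|\le Cd^{1/4}e^j$.

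As a function of $x$, the conditional mean therefore extends to the entire function

$$g(z)=e^{-z}\sum_jS(j)z^j/j!,\qquad|g(z)|\le Cd^{1/4}e^{4|z|}.$$

Let $q$ be its Taylor polynomial at zero of degree $n=\lceil14\Lambda\rceil$. Cauchy's estimate on $|z|=3\Lambda$ gives, for large $d$,

$$\max_{[0,\Lambda]}|g-q|\le Cd^{1/4}e^{12\Lambda}3^{-n}\le1/d.$$

Fix $\beta\in(0,1)$ and put $x_0=\Lambda^{-1-\beta}$. We claim that, for large $d$,

$$\int_{x_0}^\Lambda(g(x)-\log x)^2\,dx\ge x_0/100.\tag{9}$$

Suppose not. Then $\int_{x_0}^\Lambda(q-\log)^2\le x_0/50$. Let $M=\max_{[x_0,\Lambda]}|q|$. Markov's inequality gives $|q'|\le C\Lambda M$ on this interval. So $|q|\ge M/2$ on a subinterval of length $1/(2C\Lambda)\ge x_0$. At some point of that subinterval, $|q-\log|\le1$. Since $|\log x|\le2\log\Lambda$ there, $M\le2+4\log\Lambda$.

It follows that $q$ varies by $O(\Lambda^{-\beta}\log\Lambda)=o(1)$ on $[x_0,5x_0]$. However, for $x\in[x_0,2x_0]$,

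$$\log(x+3x_0)-\log x\ge\log(5/2)>0.91.$$

For large $d$, the squares of $q-\log$ at $x$ and $x+3x_0$ therefore sum to at least $0.4$. Integrating gives $\int_{x_0}^\Lambda(q-\log)^2\ge0.4x_0$. This contradiction proves equation 9.

On $[x_0,\Lambda]$, the density of $x$ is at least $(2\pi)^{-1/2}\Lambda^{-1}e^{-(1+\beta)^2(\log\Lambda)^2/2}$. Hence

$$2J_d\ge\|\overline S-e_1\|^2\ge\exp\big(-(\tfrac12(1+\beta)^2+o(1))(\log\Lambda)^2\big).$$

Let $\beta\downarrow0$. □

## E Other considerations

### E.1 Iterating the kernel update

*Proof of Proposition 6.* Write $\overline T=\sum_ng_ne_n$. By Lemma 8,

$$x:=C_{12}-\mu^2=\sum_{n\ge1}g_n^2r^n=\widetilde c(r)\operatorname{Var}\overline T.$$

So $0\le\widetilde c(r)\le r$ on $[0,1]$, and the second inequality is strict on $(0,1)$ unless $\overline T$ is affine. Adding $\frac12\max(r-\widetilde c)$ to $\widetilde c$ attains the stated bound.

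The two diagonal entries in equation 2 have a common value $v_t$, which does not depend on $r$. By Lemma 8, each $\kappa_\zeta(v_t,v_t,\cdot)$ is nonnegative, nondecreasing and convex on $[0,v_t]$. Sums, products and compositions preserve this class of functions. Also $x\le C_{11}-\mu^2$. By induction, $\Psi_{12}^{(t)}$ lies in $[0,v_t]$ and is a nondecreasing convex function of $x$. Monotonicity and convexity pass to pointwise limits.

Let $k=\alpha\Psi_{12}+\beta$ have uniform error $\varepsilon$ on $[0,1]$. If $\alpha\le0$, then $k(1)\le k(0)$, so $\varepsilon\ge1/2$ and the bound holds. Otherwise convexity gives

$$r-\varepsilon\le k(r)\le(1-\widetilde c(r))k(0)+\widetilde c(r)k(1)\le\widetilde c(r)+\varepsilon.\qquad\square$$

For the numerical bounds in § 3.5, take $T(y)=y$. In the error function model, $\mathbb E_r[Y_1Y'_1]=\frac2\pi\arcsin(r/2)$ (Williams, 1997), so $\widetilde c(r)=\frac6\pi\arcsin(r/2)$. In the Poisson model, $\mathbb E_r[Y_1Y'_1]=e^{1+r}$, so $\widetilde c(r)=(e^r-1)/(e-1)$. Evaluate these at $r=0.6$ and $r=0.5$ respectively.

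### E.2 Pairs and reference examples

*Proof of Proposition 7.* In both models, $\widehat c=Y^\top Y'/d$ has variance $O(1/d)$, uniformly in $r$. Its mean is given in § E.1. Use the estimators $2\sin(\pi\widehat c/2)$ and $\log\max\{\widehat c,1\}-1$ respectively. Each is a Lipschitz function of $\widehat c$ that equals $r$ at the mean. This proves (7A).

For (7B), take $X_1,X_2$ in a plane orthogonal to all reference latent vectors. Every $r\in[-1,1]$ remains possible. By Gaussianity, the reference data are independent of $(Y,Y')$, so they act as part of the seed.

For (7C), let $\mathsf B$ have the reference latent vectors as rows. Use (7A) to estimate $\mathsf BX_1$ by a vector $z(Y)$, clipped to $[-1,1]^l$. Estimate the off-diagonal entries of $\mathsf{BB}^\top$ in the same way, and set the diagonal to one.

Let $\mathsf M$ be the Frobenius projection of this estimate onto the convex set $\{\mathsf M\succeq s^2\mathsf I\}$. That set contains $\mathsf{BB}^\top$, so the projection does not increase the error. Set $F(Y)=\mathsf M^{-1/2}z(Y)$.

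The map $(z,\mathsf M,z')\mapsto z^\top\mathsf M^{-1}z'$ is Lipschitz on these sets, with a constant depending only on $l$ and $s$. At the true values it equals $X_1^\top X_2$. Each argument has root mean square error $O_l(d^{-1/2})$, which proves the claim. □

### E.3 High probability bounds

Suppose $|F|^2\le B$ and $\mathbb P_r(|K-r|>\varepsilon)\le\delta$ for all $r$. Splitting on this event gives

$$\mathcal E_d\le\varepsilon+(B+1)\sqrt\delta.$$

If $B$ is polynomial in $d$ and $\delta$ decays faster than every power of $d$, then (4A) gives $\varepsilon\ge(1-o(1))\mathcal E_d$. For polynomially bounded features, our lower bounds therefore also constrain exponential concentration statements, such as Theorem 7 of Tsuchida & Ong (2023), when the target is the latent inner product.
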